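# The Price of Sharing a Fair Representation Among Accuracy-Driven Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A data representation cannot, in general, keep two tasks accurate while forcing every classifier to satisfy equalized odds for both. A weaker goal is that the *most accurate* classifier for each task be fair. We ask what this goal costs when $T$ tasks, each with noise at most $\eta$, share one representation. For two tasks that differ only in their noise, it can cost all predictive value, however small the noise and however balanced the groups. In contrast, any $T$ balanced and pairwise separated tasks have a common representation under which all Bayes classifiers satisfy equalized odds exactly and have loss $O(\eta\sqrt T\log T)$. We prove a lower bound that matches up to logarithmic factors. Thus, in the worst case, one representation can serve about $1/\eta^2$ separated tasks.

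## 1 Introduction

A fair representation is meant to be built once and used many times (Zemel et al. 2013). For equalized odds, this goal cannot be met against arbitrary users without losing accuracy, apart from special cases (Lechner and Ben-David 2022). Lechner, Ben-David, and Urner (2026) therefore study users who only optimize accuracy. They show that for balanced groups, accuracy already implies approximate fairness. They also show that if one group is small, two tasks may be incompatible.

Consider a curator who knows $T$ balanced tasks, each with Bayes loss at most $\eta$. On the raw data, their Bayes classifiers have unfairness $O(\eta)$. This still allows all of a classifier's errors to fall on one group. For a single task, the curator can remove the disparity at cost $O(\eta)$ by publishing only a corrected prediction. But publishing $T$ corrected predictions need not work, since each user can combine them and undo the correction.

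In this work we ask: **how does the cost of making every Bayes classifier fair grow with the number of tasks that share the representation?**

The curator has to satisfy $2T$ equations, and any change made for one user is seen by all the others. We show that the cost can nevertheless be kept to roughly $\eta\sqrt T$, and that this is optimal. The result requires the tasks to be *different* from each other. Nearly identical tasks can be completely incompatible.

### 1.1 Outline

In Section 3 we show that every labeling with both labels in both groups has two arbitrarily slight perturbations for which all fair representations are useless. In Section 4 we prove the main result, the upper bound for separated tasks (Theorem 6). Together these determine exactly which families of labelings have a cost that vanishes with the noise (Corollary 7). In Section 5 we show that separated tasks can require loss $\Omega(\min\{1,\eta\sqrt{T/\log T}\})$, even to halve the original unfairness (Theorem 8).

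### 1.2 Related Work

Accuracy-driven fairness of a representation was defined by Lechner et al. (2021). The closest earlier result is Corollary 15 of Lechner, Ben-David, and Urner (2026). It gives two incompatible tasks, but allows users an excess loss larger than the mass of the minority group. Those tasks are noiseless, so the raw data is fair for exact optimizers. Our lower bounds hold for exact optimizers and groups of equal size.

On the positive side, the multi-task guarantees of Shen, Wong, and Kankanhalli (2023) and of Lechner, Ben-David, and Urner (2026, Theorem 8) leave an unfairness term that grows with the error. Ours is zero. For one task, Hardt, Price, and Srebro (2016) obtain equalized odds by randomized post-processing. Liang et al. (2024) show that, under weak conditions, controlling the inputs of one accuracy-driven agent is as effective as choosing the classifier. Our results quantify how this fails for several agents.

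Wang, Liu, and Levy (2021) show that group-dependent noise can prevent an informative classifier from being fair for both clean and noisy labels. In Section 3 the two users may choose different classifiers, and it is their optimality that creates the conflict.

Our problem is an instance of public Bayesian persuasion (Kamenica and Gentzkow 2011; Dughmi and Xu 2017). From that literature we take the description of signals by their posteriors, and the view of the users' joint responses as cells of a hyperplane arrangement (Xu 2020). We also use the classical expression of parity as an alternating sum of thresholds (see Hajnal et al. 1993), nearly orthogonal test functions in the spirit of Roth (1954), and a sign argument of Bang (1951). We are not aware of earlier bounds on how the cost of this kind of fairness grows with $T$.

## 2 Setup

Let $P$ be a distribution over a domain $\mathcal X$ that is partitioned into groups $\mathcal A$ and $\mathcal B$. Labels are in $\{\pm1\}$, and $\operatorname{sign}(0)=1$. We consider tasks $P_1,\dots,P_T$, which are distributions over $\mathcal X\times\{\pm1\}$ with common marginal $P$. We write $y_t(x)=\mathbb E_{P_t}[y\mid x]$.

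A *representation* is a possibly randomized map $\rho:\mathcal X\to\mathcal Z$, whose output is independent of the label given $x$. A classifier over $\rho$ is a function $h:\mathcal Z\to\{\pm1\}$. Its loss on task $t$ is
$$\mathcal L_t(h)=\tfrac12\big(1-\mathbb E[h(\rho(x))\,y_t(x)]\big).$$
The minimum loss is $\mathrm{opt}_t(\rho)$, and the minimizers are the *Bayes classifiers over $\rho$*. A function $f:\mathcal X\to\{\pm1\}$ is a *labeling*, and its loss satisfies $\mathbb E|y_t-f|=2\mathcal L_t(f)$.

**Fairness.** Unfairness with respect to equalized odds (EO) is measured by the gaps in false positive and false negative rates:
$$\mu_t(h)=\tfrac12|\mathrm{FPR}_t^{\mathcal A}(h)-\mathrm{FPR}_t^{\mathcal B}(h)|+\tfrac12|\mathrm{FNR}_t^{\mathcal A}(h)-\mathrm{FNR}_t^{\mathcal B}(h)|.$$

**Definition 1** (Lechner, Ben-David, and Urner 2026). A representation is *$(\epsilon,\alpha)$-Bayes-accuracy induced fair* if $\mathcal L_t(h)\le\mathrm{opt}_t(\rho)+\epsilon$ implies $\mu_t(h)\le\alpha$, for all $t$ and all $h$ over $\rho$. When $\epsilon=\alpha=0$, we call it *Bayes-fair*.

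A constant representation is fair for all $\epsilon$ and $\alpha$. The question is how much accuracy can be kept.

**Definition 2.** Labelings $f_1,\dots,f_T$ are

- *$m$-balanced* if $P(x\in G,\ f_t(x)=l)\ge m$ for every $t$, group $G$ and label $l$;
- *$\delta$-separated* if $\delta\le P(f_s\ne f_t)\le1-\delta$ for all $s\ne t$.

Tasks $P_1,\dots,P_T$ are *$\eta$-noisy versions* of these labelings if $\mathcal L_t(f_t)\le\eta$ for all $t$.

The noise may depend on the task and on the individual in any way.

**Building representations.** For a finite measure $q$ on $\mathcal X$, write $q(u)=\int u\,dq$ and $|q|=q(\mathcal X)$. We use the following standard device.

**Observation 1.** *Suppose $P=\int q_z\,d\nu(z)$ for a measurable family of finite measures $q_z$. Let $a(z)=(\operatorname{sign}q_z(y_t))_{t\le T}$. There is a representation $\rho$ with values in $\{\pm1\}^T$ such that*
$$\mathbb P[x\in S,\ \rho(x)=v]=\int_{a(z)=v}q_z(S)\,d\nu(z).$$
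*The classifier $h_t(v)=v_t$ is a Bayes classifier for task $t$, and every $h$ satisfies*
$$\mathcal L_t(h)-\mathcal L_t(h_t)=\int_{h(a(z))\ne a_t(z)}|q_z(y_t)|\,d\nu(z).\tag{1}$$

*Proof.* The measures $\int_{a(z)=v}q_z\,d\nu$ sum to $P$. Take their densities with respect to $P$ as the probabilities that $\rho(x)=v$. Then $\mathcal L_t(h)=\frac12\big(1-\int h(a(z))q_z(y_t)\,d\nu\big)$, which gives (1). $\square$

If $P$ has no atoms, randomization is unnecessary. Given finitely many atomless finite measures and a randomized map into a finite set, some deterministic map has the same image measures (Dvoretzky, Wald, and Wolfowitz 1951). Applied to the $4T$ measures $S\mapsto P_t((S\cap G)\times\{l\})$, this preserves the loss and unfairness of every classifier. Our lower bounds hold for all randomized representations.

## 3 Sharing a Representation Between Similar Tasks

We begin with two tasks that have the same underlying labeling. Each has a little noise, but on different groups.

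**Theorem 2.** *Let $f$ take both values with positive probability in both groups, and let $\pi=P(f=1)$. For every $\eta\in(0,1)$ there are two $\eta$-noisy versions of $f$ with the following property. If each task has an EO-fair Bayes classifier over $\rho$, then*
$$\mathrm{opt}_1(\rho)=\mathrm{opt}_2(\rho)=\min\{\pi,1-\pi\}.$$
*That is, neither user can beat a constant classifier.*

*Proof.* Put $\pi_G=P(f=1\mid G)$ and $c_G=P(G)\pi_G(1-\pi_G)$. Let $\theta_{\mathcal A}=\eta c_{\mathcal B}$ and $\theta_{\mathcal B}=\eta c_{\mathcal A}$. In task 1 the label is $f(x)$, except that on $\mathcal A$ it is replaced, with probability $\theta_{\mathcal A}$, by an independent label that is $1$ with probability $\pi_{\mathcal A}$. Task 2 does the same on $\mathcal B$.

For $h$ over $\rho$, let
$$J_G(h)=\mathbb P[h=1\mid G,f=1]-\mathbb P[h=1\mid G,f=-1].$$
Resampling all labels in $G$ raises the error within $G$ by $\frac12\operatorname{Cov}(h,f\mid G)=2\pi_G(1-\pi_G)J_G(h)$. Hence
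$$\mathcal L_1(h)=\mathbb P[h\ne f]+2\eta c_{\mathcal A}c_{\mathcal B}J_{\mathcal A}(h),\qquad \mathcal L_2(h)=\mathbb P[h\ne f]+2\eta c_{\mathcal A}c_{\mathcal B}J_{\mathcal B}(h).$$
Let $h_1,h_2$ be fair Bayes classifiers. Adding $\mathcal L_1(h_1)\le\mathcal L_1(h_2)$ and $\mathcal L_2(h_2)\le\mathcal L_2(h_1)$ gives
$$J_{\mathcal A}(h_1)+J_{\mathcal B}(h_2)\le J_{\mathcal B}(h_1)+J_{\mathcal A}(h_2).$$
Resampling with probability $\theta$ multiplies the difference $\mathrm{TPR}-\mathrm{FPR}$ of true and false positive rates by $1-\theta$. Fairness therefore gives $J_{\mathcal B}(h_1)=(1-\theta_{\mathcal A})J_{\mathcal A}(h_1)$ and $J_{\mathcal A}(h_2)=(1-\theta_{\mathcal B})J_{\mathcal B}(h_2)$. Thus
$$\theta_{\mathcal A}J_{\mathcal A}(h_1)+\theta_{\mathcal B}J_{\mathcal B}(h_2)\le0.\tag{2}$$

On either task, a fair classifier has loss
$$\pi(1-\mathrm{TPR})+(1-\pi)\mathrm{FPR}\ \ge\ \min\{\pi,1-\pi\}-(1-\pi)(\mathrm{TPR}-\mathrm{FPR}).$$
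A Bayes classifier is at least as good as a constant, so $\mathrm{TPR}\ge\mathrm{FPR}$ for $h_1$ and $h_2$. Both terms in (2) are then nonnegative, so both vanish. The last display now gives the claim. $\square$

In the fully balanced case we can also treat approximate fairness. Call a family of tasks *one-sided with signs $\sigma\in\{\pm1\}^T$* if its labelings are $\frac14$-balanced and, for some $0<\eta<\frac14$,
$$y_t=(1-2\eta-2\eta\sigma_tg)f_t,$$
where $g=1$ on $\mathcal A$ and $g=-1$ on $\mathcal B$. Task $t$ flips labels with probability $2\eta$ in the group selected by $\sigma_t$. On the raw data, its Bayes classifier has loss $\eta$ and unfairness $2\eta$. Taken alone, it can be made fair with loss $2\eta$: publish $f_t$, flipped with probability $2\eta$ on the other group.

**Lemma 3.** *For a one-sided family and any $\rho$, let $h_t$ be a Bayes classifier for task $t$, and let $b_t=\operatorname{sign}\mathbb E[f_t\mid\rho(x)]$. Then*
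$$2\eta\big(1-2\mathcal L_t(h_t)\big)-(1-2\eta)\mu_t(h_t)\le(1-4\eta)\,\sigma_t\mathbb E[gf_tb_t].$$

*Proof.* Put $S(h)=\mathbb E[hf_t]$ and $D(h)=\sigma_t\mathbb E[hgf_t]$. Then
$$1-2\mathcal L_t(h)=(1-2\eta)S(h)-2\eta D(h).$$
Since $\mathbb E[hy_t\mid G]=1-\mathrm{FPR}_t^G-\mathrm{FNR}_t^G$, we also have
$$-\mu_t(h)\le\sigma_t\mathbb E[hgy_t]=(1-2\eta)D(h)-2\eta S(h).$$
Combining these with weights $2\eta$ and $1-2\eta$ bounds the left side of the lemma by $(1-4\eta)D(h_t)$. Now $h_t$ maximizes $(1-2\eta)S-2\eta D$, while $b_t$ maximizes $S$. Hence $D(h_t)\le D(b_t)$. $\square$

We write $\bar{\mathcal L}$ and $\bar\mu$ for the averages of $\mathcal L_t(h_t)$ and $\mu_t(h_t)$ over $t$.

**Corollary 4.** *For the one-sided pair with $f_1=f_2$ and $\sigma=(1,-1)$, every representation and every choice of Bayes classifiers satisfy*
$$\frac{\bar\mu}{2\eta}\ge\frac{1-2\bar{\mathcal L}}{1-2\eta}.$$
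*Equality holds for the representation that erases $x$ with a fixed probability and otherwise reveals it.*

*Proof.* Here $b_1=b_2$, so the right sides in Lemma 3 cancel. Erasing with probability $p$ makes both fractions equal to $1-p$. $\square$

For this pair, no representation gives a better trade-off than deleting records at random.

## 4 Sharing a Representation Among Separated Tasks

Throughout this section, $f_1,\dots,f_T$ are $m$-balanced and $\delta$-separated, where $0<\delta\le m\le\frac14$. The condition $\delta\le m$ can always be met by decreasing $\delta$.

Our construction puts a small part of the population into *pools*, whose members users cannot tell apart. On a pool, each user predicts by a weighted majority vote. Without noise, the errors on random pools fall equally on both groups. We will change the distribution of pools so as to adjust all $2T$ error gaps almost independently.

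### 4.1 Adjusting the Error Gaps

Let $k$ be the smallest even integer that is at least $(3/\delta)\ln(4T/\delta)$, and let $\zeta=(1-2\delta)^{k-2}$. Using $\zeta\le e^{1-2\delta k}$ and $ke^{-\delta k}\le1/(e\delta)$, we get
$$k\le\frac4\delta\ln\frac{4T}\delta,\qquad k\zeta\le\frac{e^{-\delta k}}\delta\le\frac{m^2}{64T^3}.\tag{3}$$

Draw $\omega=(x,x',x_1,\dots,x_k)$ from $P^{k+2}$, and independently draw $r$ uniformly from $\{1,\dots,k\}$. With $[x]$ denoting a point mass, the associated *pool* is the measure
$$q_{\omega,r}=\frac1{4k}\Big(k[x]+(2r-1)[x']+\sum_{i=1}^k[x_i]\Big).$$
Its mass lies between $\frac12$ and $1$. For fixed $\omega$ and $t$, the $k$ values $4k\,q_{\omega,r}(f_t)$ are distinct odd integers.

Let $n_t$ be the number of indices $i$ with $f_t(x_i)=f_t(x)$. The vote $b_t=\operatorname{sign}q_{\omega,r}(f_t)$ is
$$b_t=\begin{cases}f_t(x)&\text{if }r\le n_t,\\ f_t(x')&\text{if }r>n_t.\end{cases}\tag{4}$$
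Indeed, if $x$ and $x'$ have the same label, they outweigh the other points. Otherwise $4k\,f_t(x)\,q_{\omega,r}(f_t)=2(n_t-r)+1$.

For each task $t$ and label $l$, define
$$u_{t,l}=\frac{\mathbf 1[\mathcal A,f_t=l]}{P(\mathcal A,f_t=l)}-\frac{\mathbf 1[\mathcal B,f_t=l]}{P(\mathcal B,f_t=l)},\qquad \phi_{t,l}(\omega,r)=\mathbf 1[b_t=-l]\;q_{\omega,r}(u_{t,l}).$$
Thus $\phi_{t,l}$ is the pool's contribution to the gap between the groups' error rates on label $l$, in the absence of noise. Note that $|u_{t,l}|\le1/m$, $\mathbb E|u_{t,l}|=2$ and $\mathbb E[u_{t,l}\mid f_t]=0$.

**Lemma 5.** *There are numbers $\lambda_{t,l}\ge m/(4k\sqrt T)$ and bounded weights $w_c(\omega,r)\ge0$, polynomial in $c\in[-1,1]^{2T}$, such that for every $c$:*

1. *$w_c\le\bar w_c$, where $\bar w_c$ does not depend on $r$ and has conditional expectation at most $6$ given any one point of $\omega$.*
2. *$\big|\mathbb E[w_c\phi_{t,l}]-\lambda_{t,l}c_{t,l}\big|\le m/(8k\sqrt T)$ for all $t$ and $l$.*

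*Proof.* Let $\chi_t=\prod_{i=1}^kf_t(x_i)$ and $\chi_0=1$. We have $|\mathbb E f_sf_t|\le1-2\delta$ for $s\ne t$, and $|\mathbb Ef_t|\le1-2\delta$. So for distinct $s,t\in\{0,\dots,T\}$ and any $i,j$,
$$\big|\mathbb E[\chi_s\chi_t\mid x,x',x_i,x_j]\big|\le\zeta.\tag{5}$$

Let $v_{t,l}=u_{t,l}/\|u_{t,l}\|_\infty$, so that $\mathbb E[v_{t,l}u_{t,l}]\ge1$. Let $\kappa_t=\sum_lc_{t,l}v_{t,l}$. The two summands have disjoint supports, so $|\kappa_t|\le1$. Define
$$K=\frac1{\sqrt T}\sum_t\kappa_t(x)\chi_t,\qquad w_c=\big(1-(-1)^rK\big)^2+1-\frac1T\sum_t\kappa_t(x)^2.$$
This weight is nonnegative. Expanding the square gives
$$w_c=2-2(-1)^rK+R,\qquad R=\frac1T\sum_{s\ne t}\kappa_s(x)\kappa_t(x)\chi_s\chi_t.\tag{6}$$
By (5) and (3),
$$\big|\mathbb E[R\mid x,x',x_i,x_j]\big|\le T\zeta\le\tfrac12.\tag{7}$$
Part 1 follows with $\bar w_c=3+2K^2\le5+2R$.

For part 2, fix $t$ and $l$, and drop these indices from $u,v,\phi$ and $n$. Put
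$$I=\mathbf 1[f_t(x')=-l],\qquad d=\mathbf 1[f_t(x)=-l]-I,\qquad W=u(x)+\frac1k\sum_iu(x_i).$$
By (4),
$$\phi=\frac14\big(I+d\,\mathbf 1[r\le n]\big)\Big(W+\frac{2r-1}k\,u(x')\Big).$$
We average over $r$ using the identities
$$\sum_{r\le n}(2r-1)=n^2,\qquad\sum_{r\le n}(-1)^r=\frac{(-1)^n-1}2,\qquad\sum_{r\le n}(-1)^r(2r-1)=(-1)^nn.$$
Since $k$ is even, $(-1)^n=\chi_t$. We obtain
$$\mathbb E_r[\phi]=\frac14\Big[\Big(I+\frac{dn}k\Big)W+\Big(I+\frac{dn^2}{k^2}\Big)u(x')\Big],\tag{8}$$
$$\Psi:=\mathbb E_r[(-1)^r\phi]=\frac1{4k}\Big[\frac{d(\chi_t-1)}2W+\Big(I+\frac{dn}k\chi_t\Big)u(x')\Big].\tag{9}$$
We now consider the three terms of (6).

*The constant term.* Conditioning on $r$ and on the $f_t$-labels of all $k+2$ points fixes $b_t$, while $u$ has mean zero at each point. Hence $\mathbb E\phi=0$.

*The term $R$.* Both $n/k$ and $W$ are averages over $i$ of functions of $(x,x_i)$. So (8) is an average over pairs $(i,j)$ of functions of $(x,x',x_i,x_j)$, each bounded in absolute value by $3/(4m)$. Since $R$ does not depend on $r$, (7) gives $|\mathbb E[R\phi]|\le T\zeta/m$.

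*The linear term.* Its contribution is $-2T^{-1/2}\sum_s\mathbb E[\kappa_s(x)\chi_s\Psi]$. By (9), $\Psi=F_0+F_1\chi_t$, where $F_0$ and $F_1$ are averages over $i$ of functions of $(x,x',x_i)$ bounded by $1/(2km)$. By (5), the summands with $s\ne t$ together contribute at most $2\sqrt T\zeta/(km)\le T\zeta/m$ in absolute value.

For $s=t$, condition on the $f_t$-labels of all points. The points remain independent, and $\kappa_t(x)$ has mean zero. So only the part of (9) containing $u(x)$ survives. Where $u(x)\ne0$ we have $f_t(x)=l$, and therefore $d=-I$ and $\kappa_t(x)=c_{t,l}v(x)$. The summand $s=t$ thus contributes exactly $\lambda_{t,l}c_{t,l}$, where
$$\lambda_{t,l}=\frac{\mathbb E[vu]\;P(f_t=-l)\;(1-\mathbb E\chi_t)}{4k\sqrt T}\ \ge\ \frac{1\cdot2m\cdot\frac12}{4k\sqrt T}.$$
The total error is at most $2T\zeta/m$, which is at most $m/(8k\sqrt T)$ by (3). $\square$

The square root appears because the $T$ corrections in $K$ are nearly orthogonal. Each can have size $T^{-1/2}$ while $\mathbb EK^2$ stays bounded.

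### 4.2 Constructing the Representation

**Theorem 6.** *Let $\eta>0$ and $0<\delta\le m$. For any $\eta$-noisy versions of $T$ labelings that are $m$-balanced and $\delta$-separated, there is a Bayes-fair representation $\rho:\mathcal X\to\{\pm1\}^T$ with*
$$\mathrm{opt}_t(\rho)\le\frac{10^4}{\delta m^2}\;\eta\,\sqrt T\,\ln\frac{4T}\delta\qquad\text{for all }t.$$
*Moreover, $\rho$ is $\big(\epsilon,\frac6m\sqrt{T\epsilon/\eta}\big)$-Bayes-accuracy induced fair for every $\epsilon\ge0$. If $P$ has no atoms, $\rho$ can be chosen deterministic.*

*Proof.* Let $\gamma=104\,\eta k\sqrt T/m^2$. By (3), it suffices to achieve loss $24\gamma$. If $\gamma>1/48$, a constant representation does so. Assume from now on that $\gamma\le1/48$, which implies $\eta\le m/100$.

**Step 1: Decomposing the population.** Fix $c\in[-1,1]^{2T}$ and let $M_c=\mathbb E[w_c\,q_{\omega,r}]$. By part 1 of Lemma 5, $M_c\le6P$ as measures.

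Let the index $z$ range over pools and single points, with the following measure $\nu_c$.

- On pools $z=(\omega,r)$, it has density $\gamma w_c$ with respect to the distribution of $(\omega,r)$.
- On single points $z=x$, it equals $P-\gamma M_c$. Here we set $q_z=[x]$.

Then $\int q_z\,d\nu_c=P$. Since $|q_z|\ge\frac12$, the total mass of $\nu_c$ is at most $2$. Put $b_t(z)=\operatorname{sign}q_z(f_t)$. This vote agrees with $f_t$ on single points, so
$$\int\mathbf 1[b_t=-l]\,q_z(u_{t,l})\,d\nu_c=\gamma\,\mathbb E[w_c\phi_{t,l}].\tag{10}$$

**Step 2: Removing ties.** Choose signs $\sigma_t$ that maximize $\mathbb E(\sum_t\sigma_ty_t)^2$, and let $\xi=\frac1T\sum_t\sigma_ty_t$. Then $|\xi|\le1$. Changing one sign cannot increase the maximum, which gives
$$|\mathbb E[\xi y_t]|\ge\frac{\mathbb E y_t^2}T\ge\frac{(1-2\eta)^2}T\ge\frac1{2T}.\tag{11}$$
Let $\bar\nu_c$ be the product of $\nu_c$ with the uniform distribution of $U\in[-1,1]$, and put
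$$q_{z,U}=(1-\eta)q_z+\eta|q_z|(1+U\xi)P.$$
These measures are nonnegative and still integrate to $P$. Observation 1 gives a representation $\rho_c$ with Bayes classifiers $h_t$. The decisions $a_t(z,U)=\operatorname{sign}q_{z,U}(y_t)$ do not depend on $c$.

**Step 3: Noise rarely changes a vote.** We claim that
$$\bar\nu_c\{a_t\ne b_t\}\le10\eta.\tag{12}$$
Let $N=|y_t-f_t|$, so $\mathbb EN\le2\eta$. If $a_t\ne b_t$, then $b_t\,q_z(y_t)\le2\eta/(1-\eta)\le3\eta$, and hence
$$|q_z(f_t)|\le q_z(N)+3\eta.$$
For a single point this says $1\le N(x)+3\eta$. Such points have measure at most $5\eta$.

For a pool it implies $|4k\,q_z(f_t)|\le k\Lambda$, where
$$\Lambda=N(x)+2N(x')+\frac1k\sum_iN(x_i)+12\eta.$$
The values $4k\,q_{\omega,r}(f_t)$ are distinct odd integers, so at most $2k\Lambda$ values of $r$ satisfy this. By part 1 of Lemma 5, these pools have measure at most
$$2\gamma\,\mathbb E[\bar w_c\Lambda]\le12\gamma\cdot20\eta\le5\eta.$$
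This proves (12).

**Step 4: Closing all gaps.** Let $p_{t,l}=(1+ly_t)/2$, and let $\tilde u_{t,l}$ be the difference of the two functions $\mathbf 1_{\mathcal A}p_{t,l}$ and $\mathbf 1_{\mathcal B}p_{t,l}$, each normalized to have integral $1$. The true gap between the groups' error rates for $h_t$ on label $l$ is
$$\Gamma_{t,l}(c)=\int\mathbf 1[a_t=-l]\;q_{z,U}(\tilde u_{t,l})\,d\bar\nu_c.$$
This is a polynomial in $c$. Three replacements turn it into the left side of (10).

- Replacing $\tilde u_{t,l}$ by $u_{t,l}$ changes it by at most $\mathbb E|\tilde u_{t,l}-u_{t,l}|\le2\eta/m$. Here we use $\mathbb E|p_{t,l}-\mathbf 1[f_t=l]|\le\eta$ and, in each group, the $L_1$ inequality $\big\|\frac F{\|F\|}-\frac H{\|H\|}\big\|\le\frac{2\|F-H\|}{\|H\|}$.
- Replacing $q_{z,U}$ by $q_z$ changes it by at most $2\eta\,\mathbb E|u_{t,l}|=4\eta\le\eta/m$.
- Replacing $a_t$ by $b_t$ changes it by at most $10\eta/m$, by (12).

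By part 2 of Lemma 5 and the choice of $\gamma$,
$$|\Gamma_{t,l}(c)-\gamma\lambda_{t,l}c_{t,l}|\le\frac{13\eta}m+\frac{\gamma m}{8k\sqrt T}=\frac{\gamma m}{4k\sqrt T}\le\gamma\lambda_{t,l}.$$
So the continuous map $c\mapsto\big(c_{t,l}-\Gamma_{t,l}(c)/(\gamma\lambda_{t,l})\big)_{t,l}$ sends $[-1,1]^{2T}$ into itself. By Brouwer's theorem it has a fixed point. Fix this $c$ and let $\rho=\rho_c$. All $2T$ gaps vanish, so $\mu_t(h_t)=0$ for every $t$.

**Step 5: Loss.** The probability that $h_t(\rho(x))\ne f_t(x)$ is $\int q_{z,U}(\{f_t\ne a_t\})\,d\bar\nu_c$. The term added in Step 2 contributes at most $\eta$. Pools contribute at most $6\gamma$. Single points contribute at most $5\eta$, by Step 3. Hence $\mathcal L_t(h_t)\le7\eta+6\gamma\le7\gamma$.

**Step 6: Other optimal and nearly optimal classifiers.** Let $h$ have excess loss at most $\epsilon$ on task $t$, and let $E$ be the set of pairs $(z,U)$ with $h(a(z,U))\ne a_t(z,U)$.

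By (11), $q_{z,U}(y_t)$ is affine in $U$ with slope at least $\eta/(4T)$ in absolute value. For $\tau>0$, the set where $|q_{z,U}(y_t)|\le\tau$ therefore has $\bar\nu_c$-measure at most $8T\tau/\eta$. By (1), the rest of $E$ has measure at most $\epsilon/\tau$. Taking the infimum over $\tau$ and using $|q_{z,U}|\le1+\eta$, we get
$$\mathbb P[h\ne h_t]\le(1+\eta)\cdot2\sqrt{8T\epsilon/\eta}\le6\sqrt{T\epsilon/\eta}.$$
Every group-label pair has $P_t$-probability at least $m/2$, and $h_t$ is fair. Thus $\mu_t(h)\le\mathbb P[h\ne h_t]/m$, which is the claimed bound. The case $\epsilon=0$ shows that $\rho$ is Bayes-fair.

The statement about atomless $P$ follows from the remark after Observation 1. $\square$

For fixed labelings, let $\Pi(\eta)$ be the worst-case cost of sharing:
$$\Pi(\eta)=\sup_{\eta\text{-noisy versions}}\ \ \inf_{\rho\text{ Bayes-fair}}\ \ \max_t\,\mathrm{opt}_t(\rho).$$
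As the noise vanishes, the obstruction of Section 3 is the only one.

**Corollary 7.** *Let $f_1,\dots,f_T$ be $m$-balanced for some $m>0$. If two of them are almost surely equal or almost surely opposite, then $\Pi(\eta)\ge2m$ for every $\eta>0$. Otherwise $\Pi(\eta)=O(\eta)$.*

*Proof.* In the first case apply Theorem 2 to that pair. Negating the labels of one task changes neither its optimal loss nor the fairness of its Bayes classifiers. In the second case the labelings are $\delta$-separated for some $\delta>0$, and Theorem 6 applies. $\square$

Theorem 2 also shows that a bound linear in $\eta$ must grow at least as fast as $1/\delta$. Take $P$ atomless and change the reference labeling of the second task on a set of mass $\eta$. The same two tasks are then $2\eta$-noisy versions of $\eta$-separated labelings, and their cost is still constant.

## 5 A Lower Bound for Many Separated Tasks

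We now show that the factor $\sqrt T$ is necessary. The idea is to choose which group is noisy in each task so that any confusion between individuals helps about as many tasks as it harms.

**Theorem 8.** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $T$ and all $0<\eta<\frac14$. There are $\eta$-noisy versions of $T$ labelings, $\frac14$-balanced and $\frac14$-separated, for which every representation and every choice of Bayes classifiers satisfy*
$$\bar{\mathcal L}\ \ge\ \frac12\Big(1-\frac{\bar\mu}{2\eta}\Big)\frac\beta{1+\beta},\qquad\text{where }\beta=c_0\,\eta\sqrt{\frac T{\ln T}}.$$

*Proof.* **The labelings.** Let $n=\lceil24\ln T\rceil$. There is a matrix $M\in\{\pm1\}^{T\times n}$ in which any two rows, and any two columns, differ in between a quarter and three quarters of their entries. Indeed, by Hoeffding's inequality a random matrix fails with probability at most $T^2e^{-n/8}+n^2e^{-T/8}$, which is below $1$ for large $T$.

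Let $\mathcal I=\{1,\dots,n\}\times\{\pm1\}$, and let $P$ be uniform on $\{\mathcal A,\mathcal B\}\times\mathcal I$. For $i=(j,s)\in\mathcal I$, put $f_t(i)=sM_{tj}$ in both groups. These labelings are $\frac14$-balanced and $\frac14$-separated. The vectors $F(i)=(f_t(i))_{t\le T}$ have pairwise Hamming distance at least $T/4$.

**The signs.** For $i\in\mathcal I$ and a distribution $q$ on $\mathcal I$, let
$$S_{i,q}=\{t:\operatorname{sign}q(f_t)\ne f_t(i)\}.$$
For fixed $i$, these are traces of homogeneous halfspaces in $\mathbb R^{2n}$, up to symmetric difference with a fixed set. They therefore have VC dimension at most $2n$. By Sauer's lemma, if the whole family shatters $N\ge2n$ points, then $2^N\le2n(eN/2n)^{2n}$. Its VC dimension is thus $O(n)$.

For a set system of VC dimension $d$ on $T$ points, uniformly random signs satisfy $\mathbb E\sup_S|\sum_{t\in S}\sigma_t|=O(\sqrt{Td})$ (Dudley 1978; see Vershynin 2018, Section 8.3). Hence we can fix signs with
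$$\Big|\sum_{t\in S_{i,q}}\sigma_t\Big|\le\Delta:=C\sqrt{T\ln T}\qquad\text{for all }i,q,\tag{13}$$
where $C$ is an absolute constant. Take the one-sided family with these signs.

**The bound.** Fix $\rho$ and Bayes classifiers $h=(h_t)_t$, and let $b=(b_t)_t$ be as in Lemma 3. Let $q$ be the posterior distribution of $i$ given $\rho(x)$. Then $\{t:b_t\ne f_t(i)\}=S_{i,q}$. Since $\mathbb Eg=0$, (13) gives
$$\sum_t\sigma_t\mathbb E[gf_tb_t]=-2\,\mathbb E\Big[g\sum_{t\in S_{i,q}}\sigma_t\Big]\le2\Delta\;\mathbb P[b\ne F(i)].\tag{14}$$

Condition on $\rho(x)$, and let $p$ be the largest point mass of $q$. If $p>\frac12$, then $b$ is the label vector of the most likely point. So in every case, $b\ne F(i)$ has conditional probability at most $2(1-p)$.

On the other hand, $h$ is at distance less than $T/8$ from at most one of the vectors $F(i)$. Its conditional expected distance from $F(i)$ is therefore at least $(1-p)T/8$. It follows that
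$$\mathbb P[b\ne F(i)]\le\frac{16}T\sum_t\mathbb P[h_t\ne f_t].\tag{15}$$

Finally, $\mathcal L_t(h_t)=\eta+\mathbb E\big[|y_t|\mathbf 1[h_t\ne f_t]\big]\ge(1-4\eta)\mathbb P[h_t\ne f_t]$. Averaging Lemma 3 over $t$ and applying (14) and (15) yields
$$2\eta(1-2\bar{\mathcal L})-\bar\mu\le\frac{32\Delta}T\,\bar{\mathcal L}.$$
This rearranges to the claim with $\beta=\eta T/(8\Delta)$. $\square$

The raw data has unfairness $2\eta$, so merely halving it requires average loss $\beta/(4+4\beta)$. For Bayes-fair representations, the average loss tends to $\frac12$ as $\beta\to\infty$.

## 6 Discussion

For fixed balance and separation, the worst-case cost of sharing a Bayes-fair representation is $\min\{1,\eta\sqrt T\}$, up to logarithmic factors. When $T$ is well below $1/\eta^2$, every user can be both accurate and exactly fair. When $T$ is well above $1/\eta^2$, fairness can reduce the average user to guessing, although each task alone could be served with loss $2\eta$. A gap of order $(\log T)^{3/2}$ remains between our bounds, and we have not determined the best joint dependence on $T$, $\delta$ and $m$.

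**Task similarity.** Similar tasks are the usual candidates for reusing a representation. For accuracy induced fairness they can be the hardest case. If two users want almost the same predictions but need opposite corrections, the curator cannot move them in opposite directions. Separation is what allows each user to be influenced separately.

**Scope.** Theorem 6 is an existence result for a curator who knows the task distributions, and its constants are not optimized. It assumes that users see only the representation, and it says nothing about tasks outside the given family. The representation also equalizes error rates by adding errors. As Lechner, Ben-David, and Urner (2026) argue, collecting better data may often be the preferable remedy. Our bounds say what the alternative costs.
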